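# Optimal Margins for Order Statistics Bounds with Data Dependent Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yeh and Ermon bound the mean of a resilient residual by an order statistic plus a small margin. We determine how large the margin must be when the bound has to hold in all directions of $\mathbb R^d$ at once, as it must when $d$ control variates are combined freely on the labeled sample. For the extreme order statistic, this margin is the distance from the mean to the convex hull of $m$ samples. Under moment conditions we find its order in every $\ell_p$ norm. In the maximum norm the exponent of $d$ has a phase transition at $2+\sqrt2$ moments, and with two moments the margin is $d^{1/4}/\sqrt m$. In the Euclidean norm we give one formula for all resilience profiles. For vectors in the cube the margin is $\sqrt d/m$, an analog of Spencer's theorem for random convex hulls. The upper and lower bounds match up to constant factors.

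## 1 Introduction

A good predictor can reduce the number of labels that a survey needs. If the average prediction is known, only the mean of the prediction error remains to be estimated. Zhao et al. (2020) showed that this mean exceeds a high order statistic of the observed errors by at most a small margin. The margin is governed by a tail condition called resilience, and for bounded errors it has order $1/m$ with $m$ labels.

Their guarantee concerns a predictor that is fixed before the labels are seen. Their multi-dimensional extension has no dependence on the dimension because it also uses a single direction, the one that attains the norm of the mean. Often we need more. We may have $d$ predictors and want the mixture that fits the labels best, or we may want a confidence region for $d$ attributes that follows the shape of the data. Both tasks call for the order statistics bound in every direction simultaneously.

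Known results on random convex hulls give such a bound at the price of replacing $m$ by $m/d$. For bounded vectors, Hayakawa (2026) obtains the margin $O(d/m)$. We ask what the true price is.

The answer depends on both the norm and the tails, and we construct two families of examples that explain it. In the first, rare errors carry noise in all coordinates. In the second, each rare error carries one large spike, so that a weighted average is harmed whether it keeps the point or drops it. Under moment conditions, the worse of these two examples is extremal in every $\ell_p$ norm. The second example also shows that no weighted average of the data attains the optimal rate for heavy-tailed mean estimation in the maximum norm.

The matching upper bounds rest on a balancing lemma. Given any number of vectors in $[-1,1]^d$ with random signs, a small change to each sign brings the expected maximum norm of their sum down to $O(\sqrt d)$.

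## 2 Problem Setup

Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\mathbb R^d$ with mean $\mu$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For $p\in[1,\infty]$, let $p'$ be the conjugate exponent.

**Definition 1.** A *profile* is a nonincreasing function $S:(0,1]\to(0,\infty)$ such that $\rho(q)=qS(q)$ is nondecreasing. We set $\rho(0)=0$. The vector $Z$ is *$S$-resilient* if, for every Borel set $E$ of positive probability,
$$\big\|\mathbb E[Z\mid Z\in E]-\mu\big\|\le S(\Pr[Z\in E]).$$

This is Definition 2 of Zhao et al. (2020) with $s(\epsilon)=S(1-\epsilon)$. Up to scale, their three examples are $S(q)=1$ for bounded vectors, $S(q)=\sqrt{\log(e/q)}$ for sub-Gaussian marginals, and $S(q)=q^{-1/l}$ for marginals with bounded $l$-th moment.

The definition gives $\rho(Kq)\le K\rho(q)$ for $K\ge1$ and, whenever $\|v\|_*\le1$,
$$\Pr[\langle v,Z-\mu\rangle>S(q)]\le q,\qquad \mathbb E\big[\langle v,Z-\mu\rangle_+\mathbf 1\{Z\in E\}\big]\le\rho(\Pr[Z\in E]).\tag{1}$$

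Write $\langle v,Z\rangle_{(1)}\le\dots\le\langle v,Z\rangle_{(m)}$ for the sorted values of $\langle v,Z_i\rangle$.

**Definition 2.** Given an integer $k\ge0$ and $\zeta\in(0,1/e]$, the *optimal margin* $r^*$ is the infimum of the $r\ge0$ such that every $S$-resilient $Z$ satisfies
$$\Pr\Big[\langle v,\mu\rangle\le\langle v,Z\rangle_{(m-k)}+r\ \text{ for all }\|v\|_*\le1\Big]\ge1-\zeta.\tag{2}$$

For $k=0$, the event in Eq. (2) says that $\mu$ is within distance $r$ of the convex hull of the sample. For larger $k$ it says that this remains true after deleting any $k$ points.

Put $L=\log(1/\zeta)$. Except in Corollary 1, we assume $m\ge C_0(d+k+L)$ for a sufficiently large absolute constant $C_0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.1 Baseline Bounds and Optimality

For one fixed direction, the argument of Zhao et al. (2020), combined with a Chernoff bound, gives a margin of order
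$$r_1=\rho\Big(\frac{k+L}{m}\Big).$$
The next proposition gives the range of possible simultaneous margins. Its upper bound is essentially known (Campi and Garatti, 2011; Hayakawa et al., 2023).

**Proposition 1.** *For every norm and profile, $r_1\lesssim r^*\lesssim r_1+\rho(d/m)$. In the $\ell_1$ norm, $r^*\asymp r_1+\rho(d/m)$.*

*Proof.* See Section 6.

### 2.2 Control Variates

Let $\tilde Y_1,\dots,\tilde Y_d$ be predictions of a label $Y$, with known means, and let $Z$ have coordinates $Y-\tilde Y_j$. Each residual is $S$-resilient exactly when $Z$ is $S$-resilient in $\ell_\infty$. On the event in Eq. (2), every probability vector $v$ satisfies
$$\mathbb E[Y]\in\sum_jv_j\mathbb E[\tilde Y_j]+\Big[\langle v,Z\rangle_{(1+k)}-r,\ \langle v,Z\rangle_{(m-k)}+r\Big].$$
Hence the mixture $v$ may be chosen from the labeled sample by any rule.

Conversely, mixtures of the $2d$ coordinates of $(Z,-Z)$ produce every direction in the $\ell_1$ ball. A margin that is valid for $2d$ predictors and every selection rule is therefore at least $r^*$.

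## 3 Simultaneous Order Statistics Bounds

### 3.1 Bounded Moments

**Theorem 1.** *Let the norm be $\ell_p$ with $1\le p\le\infty$, and let $S(q)=q^{-1/l}$ with $1<l<\infty$. With constants depending only on $p$ and $l$,*
$$r^*\asymp\frac{(k+L)^{1-1/l}+d^{\gamma}}{m^{1-1/l}},\qquad
\gamma=\max\left\{\min\Big(1,\frac{p'}{l}\Big)\Big(1-\frac1l\Big),\ \ 1-\frac1l-\Big(\frac12-\frac1p\Big)_+\right\}.$$

*Proof.* See Section 6.

The baseline exponent $1-1/l$ is optimal exactly when $p\le2$ or $l\le p'$. In the maximum norm,
$$\gamma=\begin{cases}(l-1)/l^2,&1<l\le2+\sqrt2,\\ 1/2-1/l,&l\ge2+\sqrt2.\end{cases}$$
This exponent is not monotone. It rises to $1/4$ at $l=2$, falls to $(\sqrt2-1)/2$ at $l=2+\sqrt2$, and then rises toward $1/2$.

The example behind the first branch also defeats signed weights.

**Corollary 1.** *For $2\le d\le m^2$ there is a distribution on $\mathbb R^d$ with covariance at most the identity such that, with probability at least $3/4$,*
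$$\inf_{w\in\mathbb R^m}\Big\|\sum_iw_iZ_i-\mu\Big\|_\infty\ge\frac{(d-1)^{1/4}}{23\sqrt m}.$$

*Proof.* See Section 6.

The coordinatewise median of means has error $O(\sqrt{\log d/m})$ with the same probability. Thus every estimator that lies in the span of the data loses a power of $d$. This includes every average taken after outlier removal, and the geometric median of means of Minsker (2015).

### 3.2 General Resilience Profiles

In the Euclidean norm a single expression covers all profiles.

**Theorem 2.** *In the $\ell_2$ norm, for every profile $S$,*
$$r^*\asymp r_1+\frac dm\,\inf_{1\le t\le d}\frac{S(e^{-t}d/m)}{\sqrt t}.$$

*Proof.* See Section 6.

The choice $t=1$ gives the baseline. Larger $t$ can help when the tails are light, and for bounded vectors the best choice is $t=d$.

In the maximum norm, all profiles on the light side of the transition save a factor $\sqrt d$ over the baseline.

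**Theorem 3.** *Let $l_0=2+\sqrt2$, and suppose that $S(q)\le K(q'/q)^{1/l_0}S(q')$ for all $q\le q'$. In the $\ell_\infty$ norm, with constants depending only on $K$,*
$$r^*\asymp r_1+\frac{\sqrt d}{m}\,S(d/m).$$

*Proof.* See Section 6.

The bounded and sub-Gaussian profiles satisfy this hypothesis. By Theorem 1, $l_0$ cannot be replaced by a smaller number.

### 3.3 Upper Bounds by Balancing

Two lemmas drive the upper bounds. For a matrix $A$ with $m$ columns and a uniformly random $\varepsilon\in\{-1,1\}^m$, define
$$\Delta(A)=\mathbb E_\varepsilon\min_{\|y\|_\infty\le1/200}\|A(\varepsilon-y)\|.$$
We write $\Delta_p$ when the norm is $\ell_p$.

**Lemma 1.** *Let $0\le\kappa<1/2$. Suppose that $A$ has $d$ rows, and that in each row the $n$-th largest absolute entry is at most $\max\{1,(d/n)^\kappa\}$ for every $n$. Then $\Delta_\infty(A)\le C_\kappa\sqrt d$, for any number of columns.*

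**Lemma 2.** *Let $Z$ be $S$-resilient with mean zero, and let $\mathcal B$ be a set with $\beta=\Pr[Z\in\mathcal B]\le1/16$. Let $A$ have columns $Z_i\mathbf 1\{Z_i\notin\mathcal B\}$. For an absolute constant $C$, Eq. (2) holds for this $Z$ with*
$$r=C\Big(r_1+\rho(\beta)+\frac{\mathbb E\Delta(A)}m\Big).$$

*Proofs.* See Section 6.

### 3.4 Rate Comparison

Table 1 lists the optimal margins for the three profiles of Zhao et al. (2020).

| | Bounded | Sub-Gaussian | $l$-th moment |
|---|---|---|---|
| One direction | $1/m$ | $\sqrt{\log m}/m$ | $m^{-1+1/l}$ |
| $\ell_1$ (baseline) | $d/m$ | $d\sqrt{\log(m/d)}/m$ | $(d/m)^{1-1/l}$ |
| $\ell_2$ | $\sqrt d/m$ | $\sqrt{d(d+\log m)}/m$ | $(d/m)^{1-1/l}$ |
| $\ell_\infty$ | $\sqrt d/m$ | $\sqrt{d\log(m/d)}/m$ | $d^{\max\{(l-1)/l^2,\,1/2-1/l\}}\,m^{-1+1/l}$ |

*Table 1: Order of the optimal margin for fixed $k$ and $\zeta$. For general $k$ and $\zeta$, add $r_1$.*

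## 4 Related Work

Resilience comes from robust estimation (Steinhardt et al., 2018), and its use for order statistics is due to Zhao et al. (2020). The chance that a random convex hull misses the mean also limits the coverage of empirical likelihood (Tsao, 2004). Hayakawa et al. (2023) control this chance through a relaxed Tukey depth. The closest result to ours is the $O(d/m)$ bound of Hayakawa (2026) for bounded vectors. Neumayer et al. (2026) obtain exact positive quadrature rules when the sampling density can be chosen, which is not possible in our setting.

The order $\sqrt d$ in Lemma 1 is that of Spencer (1985), where the signs are chosen freely. Thinning methods start from random data and delete or move a small fraction of it (Dwivedi et al., 2019; Smirnov and Vershynin, 2025, 2026). Lemma 2 needs a different kind of correction, one that is small in every coordinate.

Our proofs borrow several techniques. Pesenti and Vladu (2023) used a power regularizer on the simplex to prove Spencer's theorem. We combine it with Gaussian integration by parts (Stein, 1981) and a smoothed absolute value. The dual form of $\Delta$ resembles the offset complexity of Liang et al. (2015), with an $\ell_1$ offset in place of a quadratic one. Lemma 2 uses localization as in Bartlett et al. (2005), and the random subset argument for Proposition 1 follows Clarkson and Shor (1989).

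## 5 Conclusion

We have found the order of the margin that the bound of Zhao et al. needs in order to hold in all directions. In each case the cost of the dimension adds to the cost of trimming and confidence.

Our lower bounds concern inequalities of the form (2) and estimators in the hull or span of the data. They do not apply to a method that chooses its direction on a separate sample. We have not optimized constants, and the regime $d>m$ and arbitrary profiles for $p\notin\{1,2\}$ remain open.

## 6 Proofs

We use the following standard results.

- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For either sign, $\mathbb E\sup_f\pm\sum_i(f(Z_i)-\mathbb Ef)\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(Z_i)$. The right side does not increase when every $f$ is composed with a fixed 1-Lipschitz function.
- **Bousquet (2002).** Let $\Gamma=\sup_h\sum_ih(Z_i)$ over a separable class of centered functions with $|h|\le M$ and variance at most $\sigma^2$. With probability at least $1-e^{-L}$, we have $\Gamma\le\mathbb E\Gamma+\sqrt{2L(m\sigma^2+2M\mathbb E\Gamma)}+ML/3$.
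- **Kashin (1977).** There is a $d\times2d$ matrix $U$ with orthonormal rows such that every $z\in\mathbb R^d$ equals $Ux$ for some $x$ with $\|x\|_\infty\lesssim\|z\|_2/\sqrt d$.
- **Rosenthal (1970).** For independent $X_i\ge0$ and $1\le p<\infty$, $\mathbb E(\sum X_i)^p\le C_p[(\sum\mathbb EX_i)^p+\sum\mathbb EX_i^p]$.
- **Khintchine's inequalities.** $(\mathbb E|\langle\varepsilon,w\rangle|^l)^{1/l}\le C_l\|w\|_2$, and $\mathbb E|\langle\varepsilon,w\rangle|\ge\|w\|_2/\sqrt2$ (Szarek, 1976).

In all upper bounds we translate so that $\mu=0$.

### 6.1 The Two Examples

Since $\zeta<1/2$, a resilient law whose mean is at distance at least $r$ from the hull with probability at least $1/2$ shows that $r^*\ge r$ for every $k$.

**Lemma 3.** *Let $D=d-1\ge1$, number the coordinates $0,\dots,D$, and use the $\ell_p$ norm. Take a real $n\in(0,D/2]$ with $q=n/(4m)\le1$. Let*
$$W=\chi\,\big(S(q)e_0+\xi\big),$$
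*where $\chi$ is Bernoulli$(q)$ and $\xi$ is an independent vector supported on coordinates $1,\dots,D$.*

*(a) If $\|\mathbb E[\xi\mid\xi\in E]\|_p\le K\,S(q\Pr[\xi\in E])$ for every $E$ of positive probability, then $W/(2+2K)$ is $S$-resilient.*

*(b) (Dense noise.) Let $n=D/1600$, and let the $D$ coordinates of $\xi$ be independent and uniform on $\{-a,a\}$. With probability at least $1/2$, the distance from $\mathbb EW$ to the convex hull of $m$ samples is at least $\frac q2\min\{S(q),\,aD^{1/p-1/2}\}$.*

*(c) (Spikes.) Let $\xi=ae_J$, with $J$ uniform on $\{1,\dots,D\}$ and $a\ge n^{1/p'}S(q)$. With probability at least $3/4$, the distance from $\mathbb EW$ to the linear span of $m$ samples is at least $\rho(q)/4$.*

*Proof.* (a) Let $F$ be an event determined by $W$, and let $u=\Pr[F,\chi=1]\le q$. By the hypothesis and the monotonicity of $S$,
$$\|\mathbb E[W\mathbf 1_F]\|\le(1+K)\rho(u)\le(1+K)\rho(\Pr F).$$
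In particular $\|\mathbb EW\|\le(1+K)S(1)$, so $\Pr[F]\,\|\mathbb EW\|\le(1+K)\rho(\Pr F)$. Adding the two bounds proves (a).

For the other parts, Markov's inequality shows that the number $N$ of nonzero samples is at most $n$ with probability at least $3/4$. We condition on such a value of $N$.

(b) Let $\Xi$ be the $D\times N$ matrix of signs of the nonzero samples. Symmetrization and contraction over its rows give
$$\mathbb E\sup_{\|w\|_2\le1}\big(\mathbb E\|\Xi w\|_1-\|\Xi w\|_1\big)\le2\sqrt{DN}\le D/20.$$
With conditional probability at least $3/4$, the supremum is at most $D/5$. Khintchine's inequality then gives $\|\Xi w\|_1\ge D\|w\|_2/2$ for all $w$, and hence
$$\|\Xi w\|_p\ge\frac{D^{1/p}\|w\|_1}{2\sqrt n}\ge D^{1/p-1/2}\|w\|_1.$$

A point of the hull has the form $(S(q)\|w\|_1,\ a\Xi w)$ with $w\ge0$, whereas $\mathbb EW=(qS(q),0)$. If $\|w\|_1\le q/2$, coordinate $0$ differs by at least $qS(q)/2$. Otherwise the remaining coordinates have norm at least $aD^{1/p-1/2}q/2$. The overall probability is at least $9/16$.

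(c) Let $\mathcal J$ be the set of observed spike positions, so $|\mathcal J|\le n$. Put
$$v=\frac{e_0}{S(q)}-\frac1a\sum_{j\in\mathcal J}e_j.$$
This vector is orthogonal to every sample, and $\|v\|_{p'}\le2/S(q)$. Finally, $\langle v,\mathbb EW\rangle=q(1-|\mathcal J|/D)\ge q/2$. ∎

### 6.2 Proof of Proposition 1

*Lower bound.* Take $e$ and $v$ with $\|e\|=\|v\|_*=\langle v,e\rangle=1$. Let $q=(k+L)/(8m)$ and $Z=\chi S(q)e/2$, with $\chi$ Bernoulli$(q)$. The computation in Lemma 3(a) shows that $Z$ is resilient.

If at most $k$ samples are nonzero, then $\langle v,Z\rangle_{(m-k)}=0$ while $\langle v,\mu\rangle=\rho(q)/2$. When $k\ge L$, this event has probability at least $3/4$ by Markov's inequality. When $k<L$, its probability is at least $(1-q)^m\ge e^{-L/2}>\zeta$. Thus $r^*\gtrsim r_1$.

This also proves the lower bounds in Theorems 1–3 when $d=1$. For $\ell_1$ and $d\ge2$, Lemma 3(a,c) with $n=D/2$, $a=S(q)$ and $K=1$ gives $r^*\gtrsim\rho(d/m)$.

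*Upper bound.* Let $q=4(d+2k+L)/m\le1/2$ and $r=3\rho(q)$. For a fixed $v$ in the dual ball, put $u=\Pr[\langle v,Z\rangle>-r]$. As in Zhao et al. (2020),
$$0=\mathbb E\langle v,Z\rangle\le\rho(u)-r(1-u),$$
and so $u>q$.

For $J\subseteq[m]$, let $v_J$ be the point of least Euclidean norm in
$$\{v:\|v\|_*\le1,\ \langle v,Z_i\rangle\le-r\text{ for all }i\in J\},$$
with $v_J=0$ if this set is empty. If the event in Eq. (2) fails, the set is nonempty for some $I$ with $|I|=m-k$. Apply Helly's theorem to the halfspaces indexed by $I$ and the convex set $\{\|v\|_*\le1,\ \|v\|_2<\|v_I\|_2\}$. It gives $I_0\subseteq I$ with $|I_0|\le d$ such that $v_J=v_I$ whenever $I_0\subseteq J\subseteq I$.

Now take a uniformly random $J\subseteq[m]$, and let $N$ count the $i\notin J$ with $\langle v_J,Z_i\rangle>-r$. Given a failing sample, $N\le k$ with probability at least $2^{-d-k}$. On the other hand, conditioning on $J$ and the samples in $J$ gives
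$$\mathbb E2^{-N}\le\mathbb E(1-q/2)^{m-|J|}=(1-q/4)^m.$$
The failure probability is therefore at most $2^{d+2k}e^{-mq/4}\le\zeta$. ∎

### 6.3 Proof of Lemma 1

Stack $A/\sqrt d$ on top of $-A/\sqrt d$ to obtain a matrix $B$ with $2d$ rows and columns $b_i$. Let $\Sigma=\{v\in\mathbb R^{2d}:v\ge0,\ \sum_jv_j=d\}$, and write $x=B^\top v$. By the minimax theorem,
$$\sqrt d\,\Delta_\infty(A)=\mathbb E\max_{v\in\Sigma}\big[\langle\varepsilon,x\rangle-\|x\|_1/200\big].$$
Let $g$ be a standard Gaussian vector with signs $\varepsilon$. Since $\mathbb E[g\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon$, Jensen's inequality reduces the lemma to
$$\mathbb E\max_{v\in\Sigma}\big[\langle g,x\rangle-c\|x\|_1\big]\le C_\kappa d,\qquad c=\frac{\sqrt{2/\pi}}{200}.\tag{3}$$

*Smoothing.* Let $\phi(t)=c(\sqrt{1+|t|}-1)^2$. This function is convex and twice continuously differentiable, and
$$0\le\phi(t)\le c|t|,\qquad\phi''(t)=\frac c2(1+|t|)^{-3/2},\qquad\phi(t)\ge\frac{c|t|}6\ \text{ for }|t|\ge1.$$
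Put $\theta=1-2\kappa$, $\alpha=1-\theta/4$ and $K=12/(c\theta)$. The maximum in Eq. (3) is at most
$$F(g)=\max_{v\in\Sigma}\Big[\langle g,x\rangle-\sum_i\phi(x_i)+\frac K{\alpha(1-\alpha)}\sum_jv_j^\alpha\Big].$$
The last term in the brackets is at most $C_\kappa d$, because $v_j^\alpha\le1+v_j$.

*Integration by parts.* The objective is strictly concave, and the derivative of $t^\alpha$ is infinite at zero. Hence the maximizer $v(g)$ is unique and has positive coordinates. The negative Hessian of the objective there is
$$P=H^{-1}+\sum_i\phi''(x_i)b_ib_i^\top,\qquad H=K^{-1}\operatorname{diag}\big(v_j^{1+\theta/4}\big).$$
The implicit function theorem, applied to the Lagrange conditions, shows that $x(g)=B^\top v(g)$ is continuously differentiable with Jacobian
$$B^\top\Big(P^{-1}-\frac{P^{-1}\mathbf 1\mathbf 1^\top P^{-1}}{\mathbf 1^\top P^{-1}\mathbf 1}\Big)B\ \preceq\ B^\top P^{-1}B.$$
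Both $x(g)$ and this Jacobian are bounded. With $h_i=b_i^\top P^{-1}b_i$, Gaussian integration by parts gives $\mathbb E\langle g,x(g)\rangle\le\mathbb E\sum_ih_i$. To obtain $\mathbb EF\le C_\kappa d$, it now suffices to prove the deterministic inequality
$$\sum_ih_i\le\sum_i\phi(x_i)+C_\kappa d.\tag{4}$$

*A trace bound.* Suppose that $\phi''(x_i)\ge\lambda>0$ for all $i$ in a set $I$. Put $G=H^{1/2}(\sum_{i\in I}b_ib_i^\top)H^{1/2}$. Then
$$\sum_{i\in I}h_i\le\operatorname{tr}\big[G(\mathrm{Id}+\lambda G)^{-1}\big]\le\sum_{j=1}^{2d}\min\Big\{\frac1\lambda,\ H_{jj}\sum_{i\in I}B_{ji}^2\Big\}.\tag{5}$$
The first step uses $P\succeq H^{-1}+\lambda\sum_{i\in I}b_ib_i^\top$. The second uses $\operatorname{tr}f(G)\le\sum_jf(G_{jj})$ for the concave function $f(z)=z/(1+\lambda z)$.

For $I=\{i:|x_i|\le1\}$ we may take $\lambda=c/6$. These indices contribute at most $12d/c$.

For $t=1,2,4,\dots$, let $I_t=\{i:t<|x_i|\le2t\}$ and $n=|I_t|$. Here we may take $\lambda=c/(11t^{3/2})$. At most $d/t^2$ rows have $v_j>t^2$, and they contribute at most $11d/(c\sqrt t)$ to Eq. (5). The remaining rows satisfy $\sum_jH_{jj}\le t^{\theta/2}d/K$. By the hypothesis on $A$, every row satisfies
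$$\sum_{i\in I_t}B_{ji}^2\le\frac1d\Big(n+\frac{d^{1-\theta}n^\theta}\theta\Big).$$
Using $(tn)^\theta d^{1-\theta}\le tn+d$, the remaining rows contribute at most
$$\frac1K\Big(t^{\theta/2}n+\frac{t^{-\theta/2}(tn)^\theta d^{1-\theta}}\theta\Big)\le\frac{2tn+dt^{-\theta/2}}{K\theta}=\frac{ctn}6+\frac{cd}{12}t^{-\theta/2}.$$
The term $ctn/6$ is at most $\sum_{i\in I_t}\phi(x_i)$. Both $t^{-1/2}$ and $t^{-\theta/2}$ are summable over dyadic $t$, so Eq. (4) follows. ∎

### 6.4 Proof of Lemma 2

Let $q=(k+L)/m$ and $M=S(q)+r$. Taking $C$ and $C_0$ large ensures that
$$\rho(q)+\rho(\beta)\le\frac r{16},\qquad(k+L)M=m(\rho(q)+qr)\le\frac{mr}{1000},\qquad\mathbb E\Delta(A)\le\frac{mr}{100},\qquad m\ge10^4.$$

*Localization.* Suppose that the event in Eq. (2) fails at $v$. Then $f(z)=\langle v,z\rangle+r$ is positive on at most $k$ samples, and $\mathbb Ef_+\ge\mathbb Ef=r$. Multiplying $f$ by $r/\mathbb Ef_+$ preserves its signs and places it in the class
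$$\mathcal F=\{z\mapsto\langle v,z\rangle+t:\ \|v\|_*\le1,\ 0\le t\le r,\ \mathbb E(\langle v,Z\rangle+t)_+=r\}.$$
For $f\in\mathcal F$, let $\psi_f(z)=\min\{f(z)_+,M\}\mathbf 1\{z\notin\mathcal B\}$. By Eq. (1),
$$\mathbb E\psi_f\ge r-\rho(q)-\rho(\beta)-r\beta\ge3r/4.$$
Failure therefore implies
$$\Gamma:=\sup_{f\in\mathcal F}\sum_i\big(\mathbb E\psi_f-\psi_f(Z_i)\big)\ge\frac{3mr}4-kM>\frac{mr}2.\tag{6}$$

*The expectation of $\Gamma$.* Since $Z$ is centered, the linear part of each $f\in\mathcal F$ belongs to $V=\{v:\|v\|_*\le1,\ \mathbb E|\langle v,Z\rangle|\le2r\}$. Let $\mathcal R=\mathbb E\sup_{v\in V}\langle v,A\varepsilon\rangle$, which is finite. Write $A\varepsilon=A(\varepsilon-y)+Ay$, with $y$ the minimizer in the definition of $\Delta$. Symmetrization and contraction give
$$\mathcal R\le\mathbb E\Delta(A)+\frac1{200}\mathbb E\sup_{v\in V}\|A^\top v\|_1\le\mathbb E\Delta(A)+\frac{2mr+2\mathcal R}{200}.$$
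Hence $\mathcal R\le mr/25$. A second application of symmetrization and contraction gives
$$\mathbb E\Gamma\le2\mathcal R+2r\sqrt m\le mr/10.$$

*Concentration.* Each $\psi_f$ takes values in $[0,M]$ and has variance at most $Mr$. Since $LM\le mr/1000$, Bousquet's inequality gives $\Gamma\le mr/5$ with probability at least $1-\zeta$. This excludes Eq. (6). ∎

### 6.5 Proof of Theorem 1 and Corollary 1

Constants in this subsection may depend on $p$ and $l$.

*Lower bounds.* Let $d\ge2$. By Hölder's inequality, the condition in Lemma 3(a) holds whenever
$$(\mathbb E|\langle v,\xi\rangle|^l)^{1/l}\le KS(q)\qquad\text{for all }\|v\|_{p'}\le1.\tag{7}$$

For dense noise, take $a=S(q)D^{-(1/p-1/2)_+}$. Khintchine's inequality gives Eq. (7) with $K=C_l$, and Lemma 3(b) gives
$$r^*\gtrsim(d/m)^{1-1/l}d^{-(1/2-1/p)_+}.$$

For spikes, take $n=\frac12D^{\min(1,p'/l)}$ and $a=S(q)D^{\min(1/p',1/l)}$. Then $a\ge n^{1/p'}S(q)$. Also
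$$\Big(\frac1D\sum_{j=1}^D|v_j|^l\Big)^{1/l}\le D^{-\min(1/p',1/l)}\|v\|_{p'},$$
so Eq. (7) holds with $K=1$. Lemma 3(c) gives $r^*\gtrsim(d^{\min(1,p'/l)}/m)^{1-1/l}$. Together with Proposition 1, these prove the lower bound.

*Proof of Corollary 1.* Use the spike example with $p=\infty$ and $l=2$, so that $q=\sqrt D/(8m)$. For every $v$,
$$\mathbb E\langle v,W\rangle^2\le4qS(q)^2\|v\|_2^2=4\|v\|_2^2.$$
Thus $Z=W/2$ has covariance at most the identity. Lemma 3(c) gives distance at least $\sqrt q/8\ge D^{1/4}/(23\sqrt m)$. ∎

*Upper bound.* We prove a more general statement, which will also give Theorem 3.

**Lemma 4.** *If a profile satisfies $S(q)\le\sigma(mq)^{-1/l}$ for all $q\le d/m$, then $r^*\lesssim r_1+\sigma d^\gamma/m$ in the $\ell_p$ norm.*

Taking $\sigma=m^{1/l}$ completes the proof of Theorem 1.

*Proof of Lemma 4.* If $d=1$, $p\le2$ or $l\le p'$, the claim follows from Proposition 1. Assume otherwise, and rescale so that $\sigma=1$. By Eq. (1), each coordinate $Z^{(j)}$ satisfies
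$$m\Pr[|Z^{(j)}|>t]\le2t^{-l}\qquad\text{for }t\ge d^{-1/l}.\tag{8}$$

We have $1/p<\gamma\le1-1/l$. For $l>2$, the strict inequality follows from the second term defining $\gamma$. For $p'<l\le2$ it follows from the first, because $x(1-x)$ is decreasing on $[1/2,1]$. Define
$$n_1=d^{p'/l},\qquad M=(d/n_1)^{1/l},\qquad T=d^{\gamma-1/p},\qquad n_0=T^{l/(l-1)},\qquad\tau=n_0^{-1/l}=T/n_0.$$
Then $n_0=d^\delta$ for some $\delta\in(0,1]$ depending only on $p$ and $l$. Also $d^{-1/l}\le\tau\le1\le M$ and $n_1^{1-1/l}\le d^\gamma$.

Apply Lemma 2 with $\mathcal B=\{z:\|z\|_\infty>M\}$. By Eq. (8), $\beta\le2n_1/m\le1/16$, and so $\rho(\beta)\le2d^\gamma/m$. It remains to show that $\mathbb E\Delta_p(A)\lesssim d^\gamma$.

Let $A'$ be $A$ with all entries of absolute value above $\tau$ replaced by zero. Put
$$X_{ij}=|Z_i^{(j)}|\,\mathbf 1\{\tau<|Z_i^{(j)}|\le M\},\qquad R_j=\sum_iX_{ij}.$$
Using the vector $y$ that is optimal for $A'$ gives
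$$\Delta_p(A)\le d^{1/p}\Delta_\infty(A')+2\|R\|_p.\tag{9}$$

*Small entries.* For an integer $n\in[n_0,d]$, the number of $i$ with $|Z_i^{(j)}|>(n/12)^{-1/l}$ is binomial with mean at most $n/6$. It reaches $n$ with probability at most $2^{-n}$. Outside an event of probability $2d\,2^{-n_0}$, the $n$-th largest absolute entry in every row of $A'$ is therefore at most $12\max(n,n_0)^{-1/l}$ for all $n\le d$.

With $\kappa=(1-\delta)/2$, we have
$$\max(n,n_0)^{-1/l}\le\frac T{\sqrt d}\Big(\frac dn\Big)^\kappa\qquad(1\le n\le d).$$
At $n=d$ this is the inequality $\gamma\ge1/2+1/p-1/l$. At $n=n_0$ it is $\delta/2\le\delta(1-\kappa)$. Between these points both sides are powers of $n$, and below $n_0$ the left side is constant.

Lemma 1 now gives $\Delta_\infty(A')\lesssim T$ outside the exceptional event. On that event, Lemma 1 with $\kappa=0$ still gives $\Delta_\infty(A')\lesssim\sqrt d$. Since $d^{3/2}2^{-n_0}\lesssim1$, we conclude that $\mathbb E\Delta_\infty(A')\lesssim T$.

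*Large entries.* For $u\ge1$, Eq. (8) gives
$$m\,\mathbb EX_{1j}^u\le2\tau^{u-l}+2u\int_\tau^Mt^{u-l-1}\,dt.\tag{10}$$
In particular $\mathbb ER_j\lesssim\tau^{1-l}=T$. There are three cases.

- If $p\le l$, Eq. (10) with $u=p$ is $O(T^pn_0^{1-p}\log d)=O(T^p)$. Rosenthal's inequality gives $\mathbb E\|R\|_p^p\lesssim dT^p=d^{\gamma p}$.

- If $l<p<\infty$, Eq. (10) with $u=p$ is $O(M^{p-l})$. Since $dM^{p-l}=n_1^{p(1-1/l)}\le d^{\gamma p}$, Rosenthal's inequality gives the same bound.

- If $p=\infty$, then $M\le T=d^\gamma$. For $\lambda=(\log T)/(2T)$ and $0\le x\le T$, we have $e^{\lambda x}-1\le2\lambda x+\sqrt T\,\mathbf 1\{x>\sqrt T\}$. By Eq. (8), $\log\mathbb Ee^{\lambda R_j}\le2\lambda\mathbb ER_j+2$. Hence
$$\mathbb E\|R\|_\infty\le2\max_j\mathbb ER_j+\frac{2+\log d}\lambda\lesssim T.$$

Both terms in Eq. (9) therefore have expectation $O(d^\gamma)$. ∎

### 6.6 Proof of Theorem 2

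*Upper bound.* Fix $t\in[1,d]$. Put $b=S(e^{-t}d/m)$, $R=3b\sqrt{d/t}$ and $\mathcal B=\{z:\|z\|_2>R\}$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, independent of $Z$, and let $V=g/\|g\|_2$. The events $g_1\ge\sqrt t/2$ and $\sum_{j>1}g_j^2\le2d$ are independent, and both occur with probability at least $ce^{-t/2}$ for an absolute $c\in(0,1)$. When they do, $V_1\ge\frac13\sqrt{t/d}$. By rotation invariance, every $z\in\mathcal B$ satisfies $\Pr[\langle V,z\rangle>b]\ge ce^{-t/2}$.

Averaging Eq. (1) over $V$ gives $\beta\le c^{-1}e^{-t/2}d/m$, which is at most $1/16$. Consequently,
$$\rho(\beta)\le c^{-1}e^{t/2}\rho(e^{-t}d/m)\lesssim\frac dm\,\frac b{\sqrt t}.$$

The columns of the matrix $A$ in Lemma 2 have Euclidean norm at most $R$. By Kashin's theorem, $A=UA'$, where $A'$ has $2d$ rows and entries of size $O(R/\sqrt d)$. Lemma 1 with $\kappa=0$ gives
$$\Delta_2(A)\le\sqrt{2d}\,\Delta_\infty(A')\lesssim\sqrt d\,R\lesssim\frac{db}{\sqrt t}.$$
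Apply Lemma 2 and take the infimum over $t$.

*Lower bound.* Let $d\ge2$, and use dense noise with $a=\inf_{1\le t\le d}S(e^{-t}d/m)/\sqrt t$. Here $q=D/(6400m)\le d/(em)$, so $a\le S(q)$.

For $\|v\|_2\le1$, the variable $\langle v,\xi\rangle$ is $a^2$-sub-Gaussian and bounded by $a\sqrt d$. By Jensen's inequality applied to its exponential, its conditional mean on an event of probability $e^{-t}$ is at most
$$a\min\{\sqrt{2t},\sqrt d\}\le\sqrt2\,S(qe^{-t}).$$
The last inequality follows from $a\le S(q)$ when $t<1$, from the definition of $a$ when $1\le t\le d$, and from the case $t=d$ when $t>d$. Thus Lemma 3(a) applies with $K=\sqrt2$, and Lemma 3(b) gives $r^*\gtrsim ad/m$. Proposition 1 supplies the term $r_1$. ∎

### 6.7 Proof of Theorem 3

For the upper bound, apply Lemma 4 with $p=\infty$, $l=l_0$ and $\sigma=Kd^{1/l_0}S(d/m)$. Here $\gamma=1/2-1/l_0$, so $\sigma d^\gamma=K\sqrt d\,S(d/m)$.

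For the lower bound with $d\ge2$, use dense noise with $a=S(q)$. Since $\|\xi\|_\infty=S(q)$, the condition in Lemma 3(a) holds with constant $1$. Lemma 3(b) gives $r^*\gtrsim\rho(d/m)/\sqrt d$, and Proposition 1 supplies the term $r_1$. ∎
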